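\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Transformation model with instrumental variables]{Semiparametric
transformation model with instrumental variables: An elementary proof of a
corrected limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear transformation models are widely fitted to censored lifetimes. For
mismeasured covariates, Sudheesh, Mathew, Mathew and Xie (2022) proposed a
two-stage instrumental variable estimator and stated that it is consistent and
asymptotically normal. Their theorem cannot be proved as stated: we give a
counterexample to consistency, and the covariance formula also needs
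correction. We then give a short proof of a corrected theorem. For bounded
instruments, and under a mild tail condition on the error hazard and a
nonsingular slope matrix, it covers every case in which the consistency claim
is true. The proof rests on second moments of double sums. It requires no
asymptotic representation of the estimated transformation, no martingale
central limit theorem and no empirical process theory.

\smallskip
\noindent{\sc Keywords:} Censoring; Estimating equation; Instrumental variable;
Linear transformation model; Measurement error.
\end{abstract}
\maketitle

\section{Introduction}
In the linear transformation model, an unknown increasing function of the
lifetime follows a linear regression with a known error law. The proportional
hazards and proportional odds models are the main examples. Chen et al.\ (2002)
estimated the regression coefficients and the transformation from a pair of
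counting process equations. Their analysis passes through the consistency of
the estimated transformation, a martingale representation for it, and the limit
of its derivative in the regression parameter. Dabrowska (2006) gave a detailed
theory for a related class of estimators, based on Volterra equations,
$V$-processes and weak convergence of the estimated transformation.

Sudheesh et al.\ (2022) considered covariates measured with error. They
regressed the surrogate on an instrument and inserted the fitted values in the
equations of Chen et al.\ (2002). Their Theorem 3.1 asserts that the resulting
estimator is consistent and asymptotically normal. Its proof imports the
representation of Chen et al.\ (2002) and differentiates it. The proof also
takes the residual processes to remain martingales when the covariate is
replaced by its conditional mean given the instrument.

This last step fails, for a reason known since Prentice (1982): averaging over
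an unobserved covariate changes the form of the hazard. Sinha and Ma (2014)
accordingly worked with the induced hazard. Struthers and Kalbfleisch (1986) and
Lin and Wei (1989) showed that the estimator in a misspecified Cox model is
centred at the root of a limiting equation. Chen (2020) used expansions about
such roots in transformation models with length-biased data.

We show that the theorem of Sudheesh et al.\ (2022) is false in their model, so
we do not prove it at its printed strength. We prove instead that their
estimator is asymptotically normal about a root of the limiting equation. This
root is the true parameter whenever their martingale assertion holds.

Our main purpose is to make the proof simple. The equation for the
transformation holds at each of the $n$ observed times. We multiply the $j$-th
of these equations by a bounded function of the $j$-th observation and subtract
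the average from the estimating function. For a suitable multiplier, the
coefficient of \emph{each} unknown value of the transformation becomes an
average of centred terms. The Cauchy--Schwarz inequality then removes all these
values at once. Thus the only thing we need to know about the estimated
transformation is a mean square bound at the data points, which follows from a
one-step recursion. Orthogonalizing against a nuisance parameter goes back to
Neyman (1959), and projecting a double sum to Hoeffding (1948). Our multiplier
reproduces the weight function of Chen et al.\ (2002). The saving comes from
attaching that weight to the observations themselves.

Section 2 recalls the model and the estimator. Section 3 states the limit
theorem, and Section 4 gives the counterexample. Section 5 records what is left
open. All proofs are in the Appendix.

\section{Estimation of regression parameters}
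Vectors are columns. Let $T>0$ be the lifetime and $C>0$ the censoring time. Let
$X\in\mathbb R^p$ be the covariate, $Z$ its surrogate and $W\in\mathbb R^q$ the
instrument. The model is
\begin{equation}\label{model}
l_0(T)=-\beta_0^TX+e,\qquad Z=X+v,\qquad X=Q^TW+\varepsilon .
\end{equation}
Here $l_0$ is an increasing bijection of $(0,\infty)$ onto $\mathbb R$, and $Q$
is a $q\times p$ matrix of rank $p$. The error $e$ is independent of
$(W,\varepsilon,C)$. It has a known distribution function $G$, a positive
continuous hazard $\lambda$ and cumulative hazard $\Lambda$. The errors
$\varepsilon$ and $v$ have mean zero, $\varepsilon$ is independent of $W$, and
$v$ is independent of $(W,\varepsilon,e,C)$. Put $\eta=\varepsilon+v$ and
\[
\tilde T=T\wedge C,\quad \delta=I(T\le C),\quad
N(t)=\delta I(\tilde T\le t),\quad Y(t)=I(\tilde T\ge t).
\]
We observe $n$ independent copies $(O_i,Z_i)$ of $(O,Z)$, where
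$O=(W,\tilde T,\delta)$.

The first stage is least squares:
$\widehat Q=(\sum_iW_iW_i^T)^{-1}\sum_iW_iZ_i^T$. For the second stage, let
$s_1<s_2<\cdots$ be the observed failure times. Given $\theta\in\mathbb R^q$, let
$\widehat l_\theta$ be the right continuous step function that equals $-\infty$
before $s_1$ and jumps at the $s_k$ according to
\begin{equation}\label{rec}
\sum_iY_i(s_k)\big\{\Lambda(\theta^TW_i+\widehat l_\theta(s_k))
-\Lambda(\theta^TW_i+\widehat l_\theta(s_k-))\big\}=1 .
\end{equation}
The function $\Lambda$ maps $\mathbb R$ onto $(0,\infty)$ with a positive
continuous derivative. Hence the values $\widehat l_\theta(s_k)$ are uniquely
determined, increasing in $k$ and continuously differentiable in $\theta$.
Summing \eqref{rec} shows that the residuals
\[
\widehat M_i(t;\theta)=N_i(t)-\Lambda\big(\theta^TW_i
+\widehat l_\theta(t\wedge\tilde T_i)\big)
\]
satisfy
\begin{equation}\label{nuis}
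\sum_i\widehat M_i(t;\theta)=0\qquad\text{for all }t>0 .
\end{equation}
The estimator $\widehat\beta$ is a root of
\begin{equation}\label{score}
U_n(\beta)=\widehat Q^TS_n(\widehat Q\beta),\qquad
S_n(\theta)=\frac1n\sum_iW_i\widehat M_i(\tilde T_i;\theta).
\end{equation}
These are equations (2.10) and (2.11) of Sudheesh et al.\ (2022) in integrated
form.

\section{Asymptotic Properties}
We work under the following conditions.
\begin{enumerate}[C1.]
\item $W$ is bounded, $\Gamma=E(WW^T)$ is positive definite and $E|Z|^2<\infty$.
\item For some finite $\tau$, $\tilde T\le\tau$ almost surely and
$\pi=P(\tilde T=\tau)>0$.
\item $\psi=\lambda'/\lambda$ exists, is continuous, and is bounded on
$(-\infty,0]$.
\end{enumerate}
These are the conditions of Sudheesh et al.\ (2022), interpreted at three
points. Their definition of $\tau$ contradicts their condition D6 unless $T$ is
replaced in it by $\tilde T$, and we make that replacement. We read ``bounded in
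probability'' in their D1 as an almost sure bound, which we need only for $W$.
Finally, they ask that $\lambda$ and $\psi$ vanish at $+\infty$, which excludes
both the proportional hazards and the proportional odds model. Under C2 the
relevant tail is the left one, and there we ask only that $\psi$ be bounded. All
the hazards $\lambda(t)=\exp(t)/(1+r\exp(t))$, $r\ge0$, satisfy C3.

Fix $\beta_*\in\mathbb R^p$ and put $\theta_*=Q\beta_*$. Let
$l_*:(0,\tau]\to\mathbb R$ be a continuous nondecreasing function for which
\begin{equation}\label{pop}
M(t)=N(t)-\Lambda\big(\theta_*^TW+l_*(t\wedge\tilde T)\big)
\quad\text{has mean zero for all }t\in(0,\tau].
\end{equation}
Such a function always exists (Proposition \ref{nec}). We do not assume that $M$
is a martingale. Write
\[
m=E[WM(\tau)],\qquad \zeta(t)=\lambda(\theta_*^TW+l_*(t)),\qquad
b(t)=E[Y(t)\zeta(t)].
\]
For $x=(x_1,\dots,x_n)$, let $\|x\|^2=n^{-1}\sum_j|x_j|^2$. Conditions C1--C3 are
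in force throughout this section. The first lemma supplies the multiplier.

\begin{lemma}\label{mult}
There is a bounded function $c=c(O)$ with values in $\mathbb R^q$ such that
\begin{equation}\label{adj}
c\,b(\tilde T)=\zeta(\tilde T)\{W-\mu(\tilde T+)\},
\end{equation}
where $\mu(t)=E[cI(\tilde T\ge t)]$ and $\mu(t+)=E[cI(\tilde T>t)]$.
\end{lemma}

With this $\mu$, define
\[
\xi=\int_0^\tau\{W-\mu(t)\}\,dM(t),\qquad
A=E\int_0^\tau\{W-\mu(t)\}W^TY(t)\,d\zeta(t),
\]
and put $\Sigma_\beta=Q^TAQ$ and $\Sigma_Q=Q^TA$.

\begin{lemma}\label{mom}
Let $f$ be bounded and $\bar f_j=n^{-1}\sum_if(O_i,O_j)$.
\begin{enumerate}[(a)]
\item If $E[f(O_1,O_2)\mid O_2]=0$, then $\|\bar f\|=O_p(n^{-1/2})$.
\item If also $E[f(O_1,O_2)\mid O_1]=0$, then $n^{-1}\sum_j\bar f_j=O_p(n^{-1})$.
\item In all cases, $n^{-1}\sum_j\bar f_j\stackrel p\to Ef(O_1,O_2)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{main}
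For any constants $r_n\to0$, uniformly in $|\theta-\theta_*|\le r_n$,
\[
S_n(\theta)=\frac1n\sum_i\xi_i-A(\theta-\theta_*)
+o_p\big(n^{-1/2}+|\theta-\theta_*|\big).
\]
\end{lemma}

\noindent Uniformity means that the supremum of the remainder divided by
$n^{-1/2}+|\theta-\theta_*|$ tends to zero in probability. Since $\beta$ and
$\widehat Q$ enter $S_n$ only through their product, this one expansion handles
both stages of estimation.

\begin{theorem}\label{thm}
Suppose that $Q^Tm=0$ and that $\Sigma_\beta$ is nonsingular. With probability
tending to one, $U_n$ has a root within distance $n^{-1/4}$ of $\beta_*$. Every
sequence of roots with $\widehat\beta\stackrel p\to\beta_*$ satisfies
\[
\sqrt n(\widehat\beta-\beta_*)\stackrel d\to
N\big(0,\Sigma_\beta^{-1}\Sigma(\Sigma_\beta^{-1})^T\big),
\]
where $\Sigma=E(\chi\chi^T)$ and
$\chi=Q^T\xi+\eta W^T\Gamma^{-1}m-\Sigma_Q\Gamma^{-1}W\eta^T\beta_*$.
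\end{theorem}

The corrected form of Theorem 3.1 of Sudheesh et al.\ (2022) is a special case.

\begin{corollary}\label{cor}
Suppose that the process $M$ formed with $(\beta_*,l_*)=(\beta_0,l_0)$ is a mean
zero martingale given $W$, and that $\Sigma_\beta$ is nonsingular. Then Theorem
\ref{thm} holds with $\beta_*=\beta_0$ and $m=0$. The martingale hypothesis holds
if $\beta_0^T\varepsilon=0$ almost surely. In that case
$\Sigma=\Sigma_1+\Sigma_2$, where
\begin{align*}
\Sigma_1&=\operatorname{Var}(\beta_0^T\eta)\,\Sigma_Q\Gamma^{-1}\Sigma_Q^T,\\
\Sigma_2&=\int_0^\tau Q^TE\big[\{W-\mu(t)\}\{W-\mu(t)\}^TY(t)\zeta(t)\big]Q\,dl_0(t).
\end{align*}
\end{corollary}

The next two results are not used in proving the theorem. The first shows that
the hypothesis $Q^Tm=0$ cannot be weakened. In particular, when $\Sigma_\beta$ is
nonsingular, roots consistent for $\beta_0$ exist if and only if $Q^Tm=0$ at
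$\beta_*=\beta_0$. The second removes the choice of root in the usual models,
including proportional hazards and proportional odds.

\begin{proposition}\label{nec}
For every $\beta_*$ there is a function $l_*$ as in \eqref{pop}. If some sequence
of roots of $U_n$ converges in probability to $\beta_*$, then $Q^Tm=0$.
\end{proposition}

\begin{proposition}\label{uni}
Under the hypotheses of Theorem \ref{thm}, if $\lambda$ is nondecreasing, then
$U_n$ has exactly one root in $\mathbb R^p$ with probability tending to one.
\end{proposition}

\begin{remark}\label{rem}
The function $\mu$ has the closed form
\begin{equation}\label{closed}
\mu(t)=\frac{E[W\zeta(\tilde T)Y(t)B(t,\tilde T)]}{b(t)},\qquad
B(t,u)=\exp\Big(-\int_t^u\frac{E[Y(s)\,d\zeta(s)]}{b(s)}\Big).
\end{equation}
Thus $Q^T\mu$ is the weight of Chen et al.\ (2002). Up to transposition and
misprints, $\Sigma_\beta$ and $\Sigma_2$ are the matrices so named by Sudheesh et
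al.\ (2022). Their $\Sigma_{12}$ becomes $\Sigma_2$ when $\widehat Q$ is replaced by
its limit, so their $\Sigma_1-\Sigma_2+2\Sigma_{12}$ has the form
$\Sigma_1+\Sigma_2$. Their $\Sigma_1$, however, is incorrect. Take $p=q=1$ and
$\varepsilon=0$. Even after their Gram matrix is divided by $n$, their formula
gives $\sigma_v^2\Sigma_Q^2/\Gamma$, where $\sigma_v^2=\operatorname{Var}(v)$. The
correct value is $\beta_0^2\sigma_v^2\Sigma_Q^2/\Gamma$.
\end{remark}

\section{A Counterexample}
Given $W$, the error in \eqref{model} is $e-\beta_0^T\varepsilon$, but the
estimating equations treat it as $e$. The resulting bias can be arbitrarily
large, whatever $G$ is.

Take $p=q=1$, $Q=1$, $l_0=\log$ and $C=\tau=1$. Let $W$, $\varepsilon$ and $v$ be
independent and uniform on $\{0,1\}$, $\{-2,2\}$ and $\{-1,1\}$, respectively.
For $w=0,1$,
\[
p_w=P(\delta=1\mid W=w)
=\tfrac12\big\{G(\beta_0(w+2))+G(\beta_0(w-2))\big\}\in(0,1).
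\]

\begin{theorem}\label{counter}
In this design, for any positive continuous hazard $\lambda$, almost surely every
sequence of roots of $U_n$ satisfies
\[
\limsup_{n\to\infty}\widehat\beta\le
\Lambda^{-1}\Big(\frac{p_1}{1-p_1}\Big)-\Lambda^{-1}(p_0).
\]
The right side stays bounded as $\beta_0\to\infty$, so $\widehat\beta$ is
inconsistent for all large $\beta_0$. In the proportional hazards model with
$\beta_0=2$, the right side is less than $1$.
\end{theorem}

Here $W$ and $Z$ are bounded, and conditions D1--D4 and D6 of Sudheesh et al.\
(2022) hold. Since $\lambda$ is arbitrary, their tail condition can be met as
printed or at $-\infty$. Their D5 asks for regularity of the counting process
martingales. The true martingales, whose compensators involve $X$, are bounded
in this design. The process $M$ formed with $(\beta_0,l_0)$, which they assert to
be a martingale, is not one: for large $\beta_0$,
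\[
E[M(1)\mid W=1]\le p_1-(1-p_1)\Lambda(\beta_0)<0 .
\]
If D5 is instead read as \emph{assuming} that this process is a martingale, then
Corollary \ref{cor} gives their consistency and normality claims under C1--C3,
with the corrected covariance.

\section{Conclusion}
The limit law of the two-stage estimator follows from one subtraction, a
recursion and the Cauchy--Schwarz inequality. The estimator is centred at a root
of the limiting equation. This root is $\beta_0$ when the instrument determines
$\beta_0^TX$, but it can otherwise be far from $\beta_0$.

We have not treated unbounded instruments, or hazards such as the normal one for
which $\psi$ is unbounded on the left. Outside the setting of Corollary
\ref{cor}, the existence of a root $\beta_*$ is a hypothesis. Consistent
estimation of $\beta_0$ throughout model \eqref{model} requires a different
estimator. For the proportional hazards model, see Song and Wang (2014).

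\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $t_i=\tilde T_i$. The constant $K_1$ may change from line to line, but does
not depend on $n$, $\theta$ or the data. To avoid the value $-\infty$, we measure
the transformation on the scale $a=\Lambda(l)$, much as in Dabrowska (2006). Put
\[
g(x,a)=\Lambda(x+\Lambda^{-1}(a)),\qquad g(x,0)=0 .
\]
Choose $K_0$ with $|\theta^TW|\le K_0$ whenever $|\theta-\theta_*|\le1$, and then
$K$ with $\pi g(-K_0,K)>2$. By C3, $\log\lambda$ is Lipschitz on each left
half-line. There $|\lambda'|\le K_1\lambda$ and
$\lambda(y)\le K_1\int_{y-1}^y\lambda\le K_1\Lambda(y)$. So for some $L\ge1$ the
partial derivatives of $g$, which are continuous on $[-K_0,K_0]\times(0,K]$,
satisfy on that set
\begin{equation}\label{box}
0<g_x=\lambda(x+\Lambda^{-1}(a))\le L,\qquad
\frac1L\le g_a=\frac{\lambda(x+\Lambda^{-1}(a))}{\lambda(\Lambda^{-1}(a))}\le L .
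\end{equation}

By \eqref{pop}, $\pi g(-K_0,\Lambda(l_*(t)))\le EN(t)\le1$. Hence
$\Lambda(l_*)\le K$ and $l_*(0+)=-\infty$. It follows that $M$ and $\zeta$ start
from zero and have uniformly bounded variation, and that
\[
k(t)=\zeta(t)/\lambda(l_*(t))\in[1/L,L].
\]

\medskip
\noindent{\bf Proof of Lemma \ref{mult}:}
Let $\kappa=\zeta(\tilde T)/b(\tilde T)$, so that $0<\kappa\le L^2/\pi$. Equation
\eqref{adj} reads $c+\mathcal Vc=\kappa W$, where
\[
(\mathcal Vf)(O_1)=\kappa_1E[f(O_2)I(t_2>t_1)\mid O_1].
\]
The probability that $r$ independent copies of $\tilde T$ are in strictly
increasing order is at most $1/r!$. So $\mathcal V^r$ has norm at most
$(L^2/\pi)^r/r!$ on bounded functions, and
$c=\sum_{r\ge0}(-\mathcal V)^r(\kappa W)$ is a bounded solution. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{mom}:}
(a) In the expansion of $E|\sum_if(O_i,O_j)|^2$, a term with $i\ne i'$ vanishes,
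because one of $i,i'$ differs from $j$ and can be integrated out. Hence
$E\|\bar f\|^2\le\sup|f|^2/n$.
(b) In the expansion of $E|\sum_{i,j}f(O_i,O_j)|^2$, a term vanishes if some
index occurs exactly once. This leaves $O(n^2)$ terms.
(c) Apply (a) to $f-E[f\mid O_2]$ and the law of large numbers to
$E[f\mid O_2]$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{main}:}
Since $\mu(t)=E[c_2I(t\le t_2)]$, Fubini's theorem gives
\begin{equation}\label{fub}
\begin{split}
\xi_1&=E[W_1M_1(t_1)-c_2M_1(t_2)\mid O_1],\\
A&=E[\{W_1\zeta_1(t_1)-c_2\zeta_1(t_1\wedge t_2)\}W_1^T].
\end{split}
\end{equation}
In particular, $\xi$ is bounded and $E\xi=m$.

We work on the event that at least $n\pi/2$ of the $t_i$ equal $\tau$, whose
probability tends to one. There \eqref{nuis} gives
$(\pi/2)g(-K_0,\Lambda(\widehat l_\theta(\tau)))\le1$. So
$\Lambda(\widehat l_\theta)\le K$, and \eqref{box} applies. Put
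\begin{gather*}
d=\theta-\theta_*,\quad \alpha=n^{-1/2}+|d|,\quad a_j=\Lambda(l_*(t_j)),\quad
h_j=\Lambda(\widehat l_\theta(t_j))-a_j,\\
\Delta_{ij}=g(\theta^TW_i,a_j+h_j)-g(\theta_*^TW_i,a_j).
\end{gather*}
By definition,
\begin{equation}\label{diff}
\widehat M_i(t_j;\theta)=M_i(t_j)-\Delta_{ij}I(t_i\ge t_j)-\Delta_{ii}I(t_i<t_j).
\end{equation}
All the bounds below are uniform in $|d|\le r_n$.

\smallskip
\emph{Step 1: $\|h\|=O_p(\alpha)$.}
Let $\bar M_j=n^{-1}\sum_iM_i(t_j)$. By \eqref{pop} and Lemma \ref{mom}(a),
$\|\bar M\|=O_p(n^{-1/2})$. By \eqref{box}, $\Delta_{ij}$ equals $h_j$ times a
number in $[1/L,L]$, up to an error of at most $K_1|d|$. Average \eqref{diff}
over $i$ and use \eqref{nuis}. This gives
\[
\frac{\pi}{2L}|h_j|\le|\bar M_j|+K_1|d|+\frac Ln\sum_{i:\,t_i<t_j}|h_i| .
\]
For this step only, label the sample so that $t_1\le\dots\le t_n$, and put
$V_j=n^{-1}\sum_{i\le j}h_i^2$. Squaring and using the Cauchy--Schwarz inequality,
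\[
V_j\le(1+K_1/n)V_{j-1}+K_1(\bar M_j^2+|d|^2)/n,\qquad V_0=0 .
\]
Hence $\|h\|^2=V_n\le K_1\exp(K_1)(\|\bar M\|^2+|d|^2)=O_p(\alpha^2)$.

\smallskip
\emph{Step 2: the subtraction.}
By \eqref{nuis},
\[
S_n(\theta)=\frac1{n^2}\sum_{i,j}\{W_i\widehat M_i(t_i;\theta)
-c_j\widehat M_i(t_j;\theta)\}.
\]
Insert \eqref{diff}, and exchange $i$ and $j$ in the terms containing
$\Delta_{ii}$. Then $S_n(\theta)=S^{(1)}-S^{(2)}$, where
\begin{align*}
S^{(1)}&=\frac1{n^2}\sum_{i,j}\{W_iM_i(t_i)-c_jM_i(t_j)\},\\
S^{(2)}&=\frac1{n^2}\sum_{i,j}\big[\{W_j-c_iI(t_i>t_j)\}\Delta_{jj}
-c_jI(t_i\ge t_j)\Delta_{ij}\big].
\end{align*}
For $i\neq j$, the summand of $S^{(1)}$ minus $\xi_i$ is centred given $O_i$, by
\eqref{fub}. It is also centred given $O_j$, by \eqref{pop} and $E\xi=m$. So
Lemma \ref{mom}(b) gives $S^{(1)}=n^{-1}\sum_i\xi_i+O_p(n^{-1})$.

\smallskip
\emph{Step 3: $S^{(2)}=Ad+o_p(\alpha)$.}
Linearize $g$ at $(\theta_*^TW_i,a_j)$:
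\[
\Delta_{ij}=\zeta_i(t_j)W_i^Td+k_i(t_j)h_j+R_{ij}.
\]
By Lemma \ref{mom}(c) and \eqref{fub}, the terms in $d$ contribute
$\{A+o_p(1)\}d$ to $S^{(2)}$.

The terms in $h$ contribute $n^{-1}\sum_jh_j\bar f_j$, with the bounded kernel
\[
f(O_i,O_j)=\{W_j-c_iI(t_i>t_j)\}k_j(t_j)-c_jI(t_i\ge t_j)k_i(t_j).
\]
The multiplier was chosen to centre this kernel. Indeed, by \eqref{adj},
\[
E[f(O_1,O_2)\mid O_2]
=\frac{\{W_2-\mu(t_2+)\}\zeta_2(t_2)-c_2b(t_2)}{\lambda(l_*(t_2))}=0 .
\]
By Step 1 and Lemma \ref{mom}(a), the contribution is at most
$\|h\|\,\|\bar f\|=O_p(\alpha n^{-1/2})$ in norm.

The remainders contribute at most $K_1n^{-1}\sum_j\max_i|R_{ij}|$. Put
$z_j=|d|+|h_j|$ and fix $\gamma>0$. By \eqref{box}, we always have
$|R_{ij}|\le K_1z_j$. The gradient of $g$ is uniformly continuous on
$[-K_0,K_0]\times[\gamma/2,K]$. So there is $\rho>0$ such that
$|R_{ij}|\le\gamma z_j$ whenever $a_j\ge\gamma$ and $z_j\le\rho$. Therefore
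\[
|R_{ij}|\le z_j\{\gamma+K_1I(a_j<\gamma)+K_1z_j/\rho\}.
\]
Since $\|z\|=O_p(\alpha)=o_p(1)$, the Cauchy--Schwarz inequality gives
\[
\frac1n\sum_j\max_i|R_{ij}|\le
\|z\|\big\{\gamma+K_1P(a_1<\gamma)^{1/2}+o_p(1)\big\}.
\]
As $a_1>0$ and $\gamma$ is arbitrary, the left side is $o_p(\alpha)$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm}:}
We have $Z=Q^TW+\eta$ and $E(W\eta^T)=0$. So by C1,
\[
\widehat Q-Q=\Gamma^{-1}\frac1n\sum_iW_i\eta_i^T+o_p(n^{-1/2})=O_p(n^{-1/2}).
\]
Apply Lemma \ref{main} at $\theta=\widehat Q\beta$, for which
$\theta-\theta_*=\widehat Q(\beta-\beta_*)+(\widehat Q-Q)\beta_*$. Multiply by
$\widehat Q^T$ and use $n^{-1}\sum_i\xi_i=m+o_p(1)$. For any $r_n\to0$ we obtain,
uniformly in $|\beta-\beta_*|\le r_n$,
\begin{equation}\label{lin}
U_n(\beta)=\frac1n\sum_i\chi_i-\Sigma_\beta(\beta-\beta_*)
+o_p(n^{-1/2}+|\beta-\beta_*|).
\end{equation}
The $\chi_i$ are independent and identically distributed, with finite variance
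and mean $Q^Tm=0$.

For existence we use the fixed point device of Aitchison and Silvey (1958). Take
$r_n=n^{-1/4}$. By \eqref{lin}, with probability tending to one, the continuous
map $\beta\mapsto\beta+\Sigma_\beta^{-1}U_n(\beta)$ sends the closed ball of
radius $r_n$ about $\beta_*$ into its interior. By Brouwer's theorem it has a
fixed point. Thus $U_n$ has a root in the ball, and it has none on the boundary.

Now let $\widehat\beta\stackrel p\to\beta_*$ be any sequence of roots. Choose
$r_n\to0$ with $P(|\widehat\beta-\beta_*|\le r_n)\to1$. Then \eqref{lin} gives
first $\widehat\beta-\beta_*=O_p(n^{-1/2})$, and then
\[
\sqrt n(\widehat\beta-\beta_*)=\Sigma_\beta^{-1}n^{-1/2}\sum_i\chi_i+o_p(1).
\]
The classical central limit theorem finishes the proof. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}:}
The identity $E[M(t)\mid W]=0$ gives both \eqref{pop} and $m=0$. Suppose that
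$\beta_0^T\varepsilon=0$. Given $(W,C)$, the lifetime then has the continuous
cumulative hazard $\Lambda(\theta_*^TW+l_0(t))$. So $M$ is the usual counting
process martingale, and
\[
E\Big(\int_0^\tau\phi\,dM\Big)^2=E\int_0^\tau\phi^2Y\zeta\,dl_0
\]
for bounded $\phi=\phi(t,W)$ (Fleming and Harrington, 1991, Chapter 2). Hence
$Q^T\xi$ has covariance $\Sigma_2$. Also, $\eta^T\beta_0=v^T\beta_0$ is centred and
independent of $O$. So $\Sigma_Q\Gamma^{-1}W\eta^T\beta_0$ has covariance
$\Sigma_1$ and is uncorrelated with $\xi$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{nec}:}
We solve a Volterra equation of the kind studied by Dabrowska (2006). The
function $F(t)=EN(t)$ is continuous and $F(0)=0$. It is positive for $t>0$,
because $e$ has a positive density, $e$ is independent of $(X,C)$, and
$P(C\ge\tau)>0$. The functions $a$ with $a(0)=0$ and $dF/L\le da\le L\,dF/\pi$
form a nonempty compact convex subset of $C[0,\tau]$. By \eqref{box} and
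dominated convergence, the map
\[
a\longmapsto\int_0^{\,\cdot}\frac{dF(u)}{E[Y(u)g_a(\theta_*^TW,a(u)\wedge K)]}
\]
sends this set continuously into itself. By Schauder's theorem it has a fixed
point $a$. As long as $a(t)\le K$, the chain rule gives
$F(t)=Eg(\theta_*^TW,a(t\wedge\tilde T))$, and so $\pi g(-K_0,a(t))\le1$. Thus $a$
never reaches $K$, and $l_*=\Lambda^{-1}(a)$ satisfies \eqref{pop}.

If roots $\widehat\beta$ converge in probability to $\beta_*$, then Lemma
\ref{main} gives $0=U_n(\widehat\beta)\stackrel p\to Q^Tm$. \qed

\medskip
\noindent{\bf Proof of Proposition \ref{uni}:}
Work on the event, found in the proof of Theorem \ref{thm}, that $U_n$ has a root
inside a ball and none on its boundary. On this event there is at least one
failure, since otherwise $U_n\equiv0$. Discard the subjects censored before
$s_1$, who contribute to neither \eqref{rec} nor \eqref{score}.

Replace $\theta^TW_i$ in \eqref{rec} by a free variable $x_i$, and let
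$\ell_k(x)$ be the solution at $s_k$. Put $\lambda_{ik}=\lambda(x_i+\ell_k)$ and
$\lambda_{i0}=0$. Differentiating in $x_j$ gives
\[
(\partial_j\ell_k)\sum_iY_i(s_k)\lambda_{ik}
=-Y_j(s_k)(\lambda_{jk}-\lambda_{j,k-1})
+(\partial_j\ell_{k-1})\sum_iY_i(s_k)\lambda_{i,k-1},
\]
where the last term is absent for $k=1$. Since $\lambda$ is nondecreasing,
induction shows that $\partial_j\ell_k<0$ for all $j$ and $k$.

Let $H_i(x)=\Lambda(x_i+\ell_k(x))$, where $s_k$ is the last failure time not
exceeding $t_i$. The Jacobian $J$ of $H$ has negative off-diagonal entries. Its
rows sum to zero, because adding a constant to all the $x_i$ leaves $H$
unchanged. Its columns sum to zero, because $\sum_iH_i=\sum_i\delta_i$. Hence
\[
u^TJu=-\tfrac12\sum_{i\ne j}J_{ij}(u_i-u_j)^2>0
\]
unless all the $u_i$ are equal.

Let $\beta$ be a root inside the ball, and suppose that $\beta+y$ is a root with
$y\ne0$. Put $x_i=W_i^T\widehat Q\beta$ and $u_i=W_i^T\widehat Qy$. Then
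\[
0=ny^T\{U_n(\beta)-U_n(\beta+y)\}=\int_0^1u^TJ(x+su)u\,ds .
\]
So the $u_i$ are equal, and the whole line $\beta+\mathbb Ry$ consists of roots.
This line meets the boundary of the ball, a contradiction. \qed

\medskip
\noindent{\bf Proof of \eqref{closed}:}
Multiply \eqref{adj} by $\phi(\tilde T)$, with $\phi$ bounded, and take
expectations. This gives
\[
E[W\zeta(\tilde T)\phi(\tilde T)]=E[c\,\Phi(\tilde T)],\qquad
\Phi(u)=E[\zeta(u\wedge\tilde T)\phi(u\wedge\tilde T)].
\]
Take $\phi(u)=I(u\ge t)B(t,u)$. Then $\Phi=0$ before $t$, and $\Phi(t)=b(t)$.
After $t$, the definition of $B$ gives
$d\Phi(u)=E[Y(u)\,d\{\zeta(u)B(t,u)\}]=0$. So
$E[c\,\Phi(\tilde T)]=b(t)\mu(t)$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{counter}:}
Let $n_w$ be the number of subjects with $W_i=w$, and $D_w$ the number of
failures among them. Almost surely $\widehat Q\to1$ and $D_w/n_w\to p_w$. For
large $n$, let $\widehat\beta$ be any root and put
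$\theta=\widehat Q\widehat\beta$.

By \eqref{score}, the residuals $\widehat M_i(1;\theta)$ of the group $W=1$ sum to
zero. By \eqref{nuis}, so do those of the group $W=0$. The function
$\widehat l_\theta$ is nondecreasing, and every censored subject has $t_i=1$.
Therefore
\[
D_0\le n_0\Lambda(\widehat l_\theta(1)),\qquad
D_1\ge(n_1-D_1)\Lambda(\theta+\widehat l_\theta(1)).
\]
Eliminating $\widehat l_\theta(1)$ gives
\[
\widehat Q\widehat\beta\le\Lambda^{-1}\Big(\frac{D_1}{n_1-D_1}\Big)
-\Lambda^{-1}\Big(\frac{D_0}{n_0}\Big),
\]
and the stated bound follows. As $\beta_0\to\infty$, both $p_0$ and $p_1$ tend to
$1/2$, so the bound tends to $\Lambda^{-1}(1)-\Lambda^{-1}(1/2)$.

For $\Lambda=\exp$ and $\beta_0=2$, we have $p_0>1/2$ and
$p_1<(1+\exp(-2))/2<0.57$. The bound is then less than $\log(1.14/0.43)$, which
is less than $1$. \qed

\end{document}
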